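\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ud}{\underline{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\begin{document}
\title{On the Geometry of Entropy Minimization:\\ A Formula for the Entropy Pseudometric\\ and Its Embedding into $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy pseudometric between two discrete distributions is the least value of $H(X|Y)+H(Y|X)$ over their couplings. It is NP-hard to compute, and the known estimates of it have an additive error. We show that it is given, up to a universal constant factor, by an explicit formula which involves no optimization. The constant depends neither on the alphabets nor on the size of the distance. It follows that the entropy pseudometric and its normalized variant embed into $L_1$ with constant distortion, and that two distributions can be compared, up to a constant factor, from sketches of a constant number of bits. Further, we determine the minimum entropy of a coupling of two memoryless sources of equal entropy to within $o(1)$, except in one arithmetic case, where the error is $O(1)$. Finally, two memoryless sources are shown to have couplings with $H(X^n|Y^n)+H(Y^n|X^n)\to0$ if and only if their self-informations have the same first three cumulants and generate the same lattice, if any.
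\end{abstract}

\section{Introduction}
Among all joint distributions with marginals $P$ and $Q$, one of least entropy brings $X$ and $Y$ as close to being functions of each other as the marginals allow. The remaining uncertainty,
\begin{equation*}
  \ud(P,Q)=\inf\big\{H(X|Y)+H(Y|X)\big\},
\end{equation*}
is a pseudometric on discrete distributions. It was introduced by Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss12,kss15} and by Vidyasagar \cite{vid}, and computing it is NP-hard. In this paper we determine it up to a universal constant factor. Our main result is that
\begin{equation*}
  \max\{A,\,B/4\}\;\le\;\ud\;\le\;A+21B,
\end{equation*}
where $A$ and $B$ are two explicit $L_1$ distances between the information spectra of $P$ and $Q$. The first compares their distribution functions, and the second compares the masses they put on short intervals. Thus a distance which encodes \textsc{Subset sum} is, up to a constant factor, an $L_1$ distance.

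\par Minimum entropy couplings have been studied extensively, in part because of their use in causal inference \cite{kocaoglu}. Algorithms with a constant additive error were given in \cite{cgv,li,ckqgk}. An additive approximation scheme was found by Compton \cite{compton}, and an efficient one, for any number of marginals, by Wang \cite{wang}. The best explicit estimate known to us comes from the profile, or information spectrum, bound \cite{ckqgk,shkel} and the analysis of the greedy coupling in \cite{ckqgk}. In our notation it reads $A\le\ud\le A+2/e$. (For the lower bound see also \cite{tabri}.) Such estimates do not determine the order of a small distance, and $A$ can in fact be smaller than $\ud$ by an arbitrarily large factor. We replace the constant $2/e$ by a term which is itself at most a constant multiple of $\ud$.

\par The closest result is due to Liu, Wang, Tian and Wang \cite{lwtw}. They give a multiplicative approximation scheme for the Tsallis analogues of $\ud$ of order $\alpha>1$, and embed the analogue of order $2$ into $\ell_1$ with distortion less than $2$. The Shannon case is not covered there. Their embedding rests on a coupling which pairs the masses in sorted order and distributes what is left by the north-west corner rule. Our coupling has the same two stages, but the pairing comes from a transportation problem whose cost is a concave function of distance. A second argument is then needed to estimate that problem by a formula.

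\par For memoryless sources of different entropies, the asymptotics of the minimum entropy follow from the work of Yu and Tan \cite{yutan}. For equal entropies the additive estimates leave a bounded term undetermined. Our formula identifies it, and shows that it depends on the third cumulant of the self-information. This is in contrast to approximate conversion of one source into another, where the second-order theory of Kumagai and Hayashi \cite{kh} involves only the first two.

\section{Basic definitions}
Here we fix the notation and collect the standard facts that are needed. Logarithms are natural, and $h(r)=-r\log r-(1-r)\log(1-r)$. All distributions have finite entropy and a finite or countable alphabet. Zero masses are omitted.

\subsection{Entropy pseudometrics}
Let $\cC(P,Q)$ be the set of couplings of $P=(p_i)$ and $Q=(q_j)$, that is, of nonnegative matrices $S=(s_{i,j})$ with row sums $P$ and column sums $Q$. If $(X,Y)$ has distribution $S$, then $H(X|Y)+H(Y|X)$ equals
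\begin{equation}
\label{delta}
 \begin{aligned}
  \Delta(S)&=\sum_{i,j}s_{i,j}\Big(\log\frac{p_i}{s_{i,j}}+\log\frac{q_j}{s_{i,j}}\Big)\\
           &=2H(S)-H(P)-H(Q).
 \end{aligned}
\end{equation}
The two pseudometrics of \cite{kss12} are
\begin{equation*}
  \ud(P,Q)=\inf_{S}\Delta(S),\qquad \ud'(P,Q)=\inf_{S}\frac{\Delta(S)}{H(S)},
\end{equation*}
where $S$ ranges over $\cC(P,Q)$ and $0/0=0$. By \eqref{delta}, the first of them determines both the second and the minimum entropy $H_{\min}(P,Q)$ of a coupling:
\begin{align}
\label{hmin}
  H_{\min}(P,Q)&=\tfrac12\big(H(P)+H(Q)+\ud(P,Q)\big),\\
\label{normalized}
  \ud'(P,Q)&=\frac{2\,\ud(P,Q)}{H(P)+H(Q)+\ud(P,Q)}.
\end{align}
We always have $\ud(P,Q)\ge|H(P)-H(Q)|$, with equality if $Q$ is obtained by merging masses of $P$.

\subsection{Information spectra}
The \emph{information spectrum} $\mu_P$ is the measure on $\R$ obtained by placing, for every $i$, the mass $p_i$ at the point $\log(1/p_i)$. Its mean is $H(P)$. Let $F_P(u)=\mu_P((-\infty,u])$, and define
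\begin{align}
\label{defA}
  A(P,Q)&=\int_\R\big|F_P(u)-F_Q(u)\big|\,du,\\
\label{defB}
  B(P,Q)&=\int_0^1\!\!\int_\R\big|(\mu_P-\mu_Q)\big((u,u+\ell]\big)\big|\,du\,\frac{d\ell}{\ell}.
\end{align}
The inner integral in \eqref{defB} is at most $2\ell$, so $B\le2$. The quantity $A$ is the relative earthmover distance of Valiant and Valiant \cite{vv}.

\par We use two facts about optimal transport \cite{villani}. First, for two measures on $\R$ with the same finite mass and finite first moments, the integral of $|x-y|$ is minimized by the monotone coupling, and the minimum is the $L_1$ distance between the distribution functions. Second, if the cost is a bounded continuous metric, then the optimal cost is the supremum of the difference of the integrals of a function which is $1$-Lipschitz in that metric (Kantorovich--Rubinstein duality).

\par Every coupling of $\mu_P$ and $\mu_Q$ is induced by a coupling of $P$ and $Q$, as one sees by dividing the mass evenly among equiprobable symbols. Hence, with $t_{i,j}=|\log(p_i/q_j)|$,
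\begin{equation}
\label{Atransport}
  A(P,Q)=\min_{S\in\cC(P,Q)}\sum_{i,j}s_{i,j}\,t_{i,j}.
\end{equation}
We also apply $H$, $\cC$, $\Delta$, $F$ and $A$ to finite positive vectors whose common sum is not $1$. They are then defined by the same formulas, without normalization, and \eqref{Atransport} remains valid.

\section{A linear problem over the transportation polytope}
The functional $\Delta$ is concave on $\cC(P,Q)$. In this section we show that its minimum is determined, within a factor of $8$, by the minima of two linear functionals over the same set. One of them is \eqref{Atransport}.

\subsection{The linear problem}
For $t\ge0$ let
\begin{equation}
\label{rho}
  \rho(t)=\int_0^1\min\{t,\ell\}\,\frac{d\ell}{\ell}=
  \begin{cases} t+t\log(1/t), & t\le1,\\ 1, & t\ge1.\end{cases}
\end{equation}
This function is concave, nondecreasing, and vanishes only at $0$, so $\rho(|x-y|)$ is a metric on $\R$. Define
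\begin{equation}
\label{defT}
  T(P,Q)=\inf_{S\in\cC(P,Q)}\sum_{i,j}s_{i,j}\,\rho(t_{i,j}).
\end{equation}
This is the transportation distance between $\mu_P$ and $\mu_Q$ for that metric. In particular, it satisfies the triangle inequality. The choice of $\rho$ is explained by the following lemma. Its second part is the known inequality between entropy and extropy \cite{lad}.

\begin{lemma}
\label{elementary}
(a) If $t\ge0$ and $r=e^{-t}$, then $1-r\le\rho(t)$ and $r\rho(t)\le h(r)\le\rho(t)$.
(b) For every distribution $R=(r_j)$ we have $\sum_j h(r_j)\le2H(R)$.
\end{lemma}
\begin{IEEEproof}
(a) Put $\delta=1-r$. Then $rt\le\delta\le\min\{t,1\}\le\rho(t)$, and
\begin{equation*}
  h(r)=rt+\delta\log(1/\delta)\le\rho(\delta)\le\rho(t).
\end{equation*}
If $t\ge1$, then $r\rho(t)\le rt\le h(r)$. If $0<t\le1$, then
\begin{equation*}
  r\rho(t)=rt+rt\log(1/t)\le rt+\delta\log(1/\delta)=h(r).
\end{equation*}
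(b) The function $\psi(r)=2r\log(1/r)-h(r)$ is concave on $[0,1/2]$ and vanishes at both endpoints. It is therefore nonnegative and subadditive there. This gives $\sum_j\psi(r_j)\ge0$ when all $r_j\le1/2$. If, say, $r_1>1/2$, then $\sum_{j\ge2}\psi(r_j)\ge\psi(1-r_1)=-\psi(r_1)$, and the same conclusion follows.
\end{IEEEproof}

\subsection{The proof of equivalence}
We begin with an additive estimate. The greedy coupling has a better constant \cite{ckqgk}, but the localized form given here will be needed in Section \ref{memoryless}.

\par Let $P$ and $Q$ be finite nonincreasing positive vectors with sum $M$. Cut $[0,M)$ into consecutive half-open intervals $I_i$ of lengths $p_i$, and also into consecutive half-open intervals $J_j$ of lengths $q_j$. The \emph{north-west corner coupling} is $s_{i,j}=|I_i\cap J_j|$. Call the cell $(i,j)$ \emph{partial} if $0<s_{i,j}<\min\{p_i,q_j\}$.

\begin{lemma}
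\label{corner}
The north-west corner coupling $S$ has at most two partial cells in each row and in each column, and
\begin{equation*}
  \Delta(S)-A(P,Q)\le\frac2e\sum_{(i,j)\text{ partial}}\min\{p_i,q_j\}\le\frac{4M}{e}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
If $(i,j)$ is partial, then $J_j$ meets $I_i$ without being contained in it. So $J_j$ is the first or the last of the intervals meeting $I_i$. The same holds for columns. Next,
\begin{equation*}
  \Delta(S)=\sum_{i,j}s_{i,j}t_{i,j}+2\sum_{i,j}s_{i,j}\log\frac{\min\{p_i,q_j\}}{s_{i,j}}.
\end{equation*}
The first sum is $A(P,Q)$, because $S$ induces the monotone coupling of the spectra. Only partial cells contribute to the second, and $s\log(c/s)\le c/e$. For the last inequality use $\min\{p_i,q_j\}\le(p_i+q_j)/2$.
\end{IEEEproof}

\par The error in this lemma is proportional to the mass being coupled. We will therefore pair off nearly equal masses first, and apply the lemma only to what is left.

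\begin{theorem}
\label{linear}
For all distributions $P$ and $Q$,
\begin{equation*}
  \max\big\{A,\tfrac12T\big\}\le\ud\le A+\tfrac72T.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $S\in\cC(P,Q)$. As $s_{i,j}\le\min\{p_i,q_j\}$, every nonzero cell satisfies
\begin{equation*}
  t_{i,j}\le\log\frac{p_i}{s_{i,j}}+\log\frac{q_j}{s_{i,j}},
\end{equation*}
with both terms nonnegative. By \eqref{Atransport}, $A\le\Delta(S)$. Since $\rho$ is nondecreasing and subadditive, we also get
\begin{equation*}
  T\le\sum_{i,j}s_{i,j}\,\rho\Big(\log\frac{p_i}{s_{i,j}}\Big)+\sum_{i,j}s_{i,j}\,\rho\Big(\log\frac{q_j}{s_{i,j}}\Big).
\end{equation*}
By Lemma \ref{elementary}, the first sum is at most $\sum_ip_i\sum_jh(s_{i,j}/p_i)\le2H(Y|X)$. Likewise, the second is at most $2H(X|Y)$. This proves the lower bound.

\par For the upper bound, suppose first that the alphabets are finite. Let $N$ be any matching between rows and columns, not necessarily perfect, and let $r_{i,j}=e^{-t_{i,j}}$. For each $(i,j)\in N$, put the mass $\min\{p_i,q_j\}$ in the cell $(i,j)$ and subtract it from $p_i$ and from $q_j$. Let $C$ be the vector of these minima, and let $P^\circ$ and $Q^\circ$ be the vectors of the masses that remain. Both have the sum
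\begin{equation*}
  M=1-\sum_{(i,j)\in N}\min\{p_i,q_j\}.
\end{equation*}
Couple $P^\circ$ and $Q^\circ$ by the matrix $S^\circ$ of Lemma \ref{corner}, and add it to the cells already filled. The result is a coupling $S_N\in\cC(P,Q)$ with $H(S_N)\le H(C)+H(S^\circ)$.

\par The concatenations $P'=(C,P^\circ)$ and $Q'=(C,Q^\circ)$ arise from $P$ and $Q$ by splitting the larger mass of each matched pair in the proportion $r_{i,j}:(1-r_{i,j})$. Splitting a mass $w$ in the proportion $r:(1-r)$ raises the entropy by $wh(r)$. In the spectrum, it moves the mass $wr$ by $\log(1/r)$ and the mass $w(1-r)$ by $\log(1/(1-r))$, so it changes the distribution function by $wh(r)$ in $L_1$. Put
\begin{equation*}
  W=\sum_{(i,j)\in N}\max\{p_i,q_j\}\,h(r_{i,j}).
\end{equation*}
Then $H(P')+H(Q')=H(P)+H(Q)+W$. The contribution of $C$ cancels in $F_{P'}-F_{Q'}$, and hence
\begin{equation*}
  A(P^\circ,Q^\circ)=A(P',Q')\le A(P,Q)+W.
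\end{equation*}
Together with \eqref{delta} and Lemma \ref{corner}, these relations give
\begin{equation}
\label{matching}
  \Delta(S_N)\le\Delta(S^\circ)+W\le A(P,Q)+2W+\frac{4M}{e}.
\end{equation}

\par It remains to choose $N$. Let $S$ attain the minimum in \eqref{defT}, and put $x_{i,j}=s_{i,j}/\max\{p_i,q_j\}$. All row and column sums of $(x_{i,j})$ are at most $1$. By Birkhoff's theorem \cite{schrijver}, such a matrix is a convex combination of incidence matrices of matchings. So there is a random matching $N$ which contains each $(i,j)$ with probability $x_{i,j}$. For this matching, Lemma \ref{elementary}(a) gives
\begin{align*}
  \E W&=\sum_{i,j}s_{i,j}\,h(r_{i,j})\le T,\\
  \E M&=\sum_{i,j}s_{i,j}\,(1-r_{i,j})\le T.
\end{align*}
Taking expectations in \eqref{matching}, we obtain the upper bound, since $2+4/e<7/2$.

\par For countable alphabets, let $P_k$ be obtained from $P$ by merging all masses after the $k$-th, and define $Q_k$ similarly. Then $\ud(P,P_k)=H(P)-H(P_k)\to0$. By the lower bound, $A(P,P_k)$ and $T(P,P_k)$ also tend to $0$, and the same holds for $Q$. The triangle inequalities now carry the upper bound from $(P_k,Q_k)$ to $(P,Q)$.
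\end{IEEEproof}

\par The right-hand side of \eqref{matching} is an affine function of the incidence matrix of $N$. For finite alphabets, one assignment problem followed by the north-west corner rule thus yields a coupling with $\Delta(S)\le8\,\ud(P,Q)$. It matters here that both conditional entropies are counted. Deciding whether the minimum of $H(Y|X)$ alone is zero is NP-complete \cite{kss12}, so that minimum cannot be efficiently approximated within any factor unless P$=$NP.

\par Applying Jensen's inequality to the minimizer in \eqref{Atransport}, we get $T\le\rho(A)$, and therefore
\begin{equation}
\label{modulus}
  A\le\ud\le A+\tfrac72\rho(A).
\end{equation}
So for arbitrary sequences of distributions, $\ud(P_n,Q_n)\to0$ if and only if $A(P_n,Q_n)\to0$. The logarithmic factor in $\rho$ cannot be removed. For the uniform distributions on $k$ and $k+1$ points, $A=\log(1+1/k)$ and $T=\rho(A)$, so that $\ud$ is of order $A\log(1/A)$.

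\par Inequality \eqref{modulus} also has a statistical consequence. A distribution with at most $k$ masses can be learned to any fixed accuracy in the distance $A$, with high probability, from $O(k/\log k)$ samples \cite{vv}. The same is then true for $\ud$. By \eqref{hmin}, $H_{\min}$ is $1$-Lipschitz in each argument with respect to $\ud$. Hence that many samples from each marginal determine $H_{\min}(P,Q)$ to any fixed accuracy.

\section{A closed formula}
We now remove the optimization in \eqref{defT}. Comparing measures on windows of all scales is a familiar way to estimate transportation costs \cite{charikar,it}, although in general it loses a logarithmic factor. Transportation norms over metric arcs of the present kind are known to be isomorphic to $L_1$ norms by the work of Freeman and Gartland \cite{fg}. We need the specific expression \eqref{defB}, and give a direct proof. It uses one scale for each doubling of the slope $\log(1/\ell)$ of $\rho$.

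\begin{theorem}
\label{main}
For all distributions $P$ and $Q$ we have $B/2\le T\le6B$. Consequently,
\begin{equation}
\label{formula}
  \max\{A,\,B/4\}\le\ud\le A+21B.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\gamma=\mu_P-\mu_Q$, $G=F_P-F_Q$, and
\begin{equation}
\label{omega}
  \omega(\ell)=\|G(\cdot+\ell)-G\|_1,\qquad
  \bar\omega(\ell)=\frac1\ell\int_0^\ell\omega(s)\,ds.
\end{equation}
Thus $B=\int_0^1\omega(\ell)\,d\ell/\ell$.

\par Given two points at distance $t$, the set of $u$ for which $(u,u+\ell]$ contains exactly one of them has measure $2\min\{t,\ell\}$. So for every $S\in\cC(P,Q)$,
\begin{equation*}
  \omega(\ell)\le2\sum_{i,j}s_{i,j}\min\{t_{i,j},\ell\}.
\end{equation*}
Integrating and using \eqref{rho}, we get $B\le2T$.

\par For the other inequality, let $\tau$ be a finite signed measure with total mass zero and finite first moment. Write $G_\tau$ for its distribution function and $|\tau|$ for its total variation norm, and put
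\begin{equation*}
  \|\tau\|_\rho=\sup\Big\{\int f\,d\tau\;:\;|f(x)-f(y)|\le\rho(|x-y|)\Big\}.
\end{equation*}
By duality, $T=\|\gamma\|_\rho$. For $0<\ell\le1$, the tangent to $\rho$ at $\ell$ gives $\rho(t)\le t\log(1/\ell)+\ell$. The positive and negative parts of $\tau$ each have mass $|\tau|/2$. Coupling them monotonically, we obtain
\begin{equation}
\label{tangent}
  \|\tau\|_\rho\le\log(1/\ell)\,\|G_\tau\|_1+\frac\ell2\,|\tau|.
\end{equation}

\par Let $\gamma_\ell$ be the convolution of $\gamma$ with the uniform distribution on $[-\ell,0]$. Its distribution function is $\ell^{-1}\int_0^\ell G(u+s)\,ds$, and its density is $(G(u+\ell)-G(u))/\ell$. Averaging the inequality $\omega(\ell)\le\omega(s)+\omega(\ell-s)$ over $s\in[0,\ell]$ shows that $\omega(\ell)\le2\bar\omega(\ell)$. Therefore
\begin{equation}
\label{smooth}
  \|G_{\gamma_\ell}-G\|_1\le\bar\omega(\ell),\qquad
  |\gamma_\ell|=\frac{\omega(\ell)}{\ell}\le\frac{2\bar\omega(\ell)}{\ell}.
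\end{equation}
Also, $\|\gamma-\gamma_\ell\|_\rho\le2\rho(\ell)$, which tends to $0$ with $\ell$.

\par Let $\ell_0=1$. For $k\ge1$, let $\ell_k$ minimize the continuous function $\bar\omega$ on the interval $[e^{1-2^k},e^{1-2^{k-1}}]$. Write $b_k=\bar\omega(\ell_k)$. These intervals tile $(0,1]$, and the $k$-th has measure $2^{k-1}$ with respect to $d\ell/\ell$. By Fubini's theorem,
\begin{equation}
\label{hardy}
 \begin{aligned}
  \sum_{k\ge1}2^{k-1}b_k&\le\int_0^1\bar\omega(\ell)\,\frac{d\ell}{\ell}\\
  &=\int_0^1\omega(s)\Big(\frac1s-1\Big)ds=B-b_0.
 \end{aligned}
\end{equation}
Apply \eqref{tangent} with $\ell=\ell_k$, together with \eqref{smooth}. For $k=0$ this gives $\|\gamma_{\ell_0}\|_\rho\le b_0$. For $k\ge1$ we have $\log(1/\ell_k)\le2^k-1$ and $\ell_k\le\ell_{k-1}$, so
\begin{align*}
  \|\gamma_{\ell_k}-\gamma_{\ell_{k-1}}\|_\rho&\le(2^k-1)(b_k+b_{k-1})+(b_k+b_{k-1})\\
  &=2^k(b_k+b_{k-1}).
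\end{align*}
Summing over $k$ and using \eqref{hardy}, we conclude that
\begin{equation*}
  T\le3b_0+6\sum_{k\ge1}2^{k-1}b_k\le6B.
\end{equation*}
Now \eqref{formula} follows from Theorem \ref{linear}.
\end{IEEEproof}

\par The coefficient of $A$ is $1$ on both sides of \eqref{formula}. So whenever $B\to0$, the formula gives $\ud$ with an additive error that tends to zero. We return to this in Section \ref{memoryless}.

\section{Two pseudometrics which embed into $L_1$}
A map between pseudometric spaces has \emph{distortion} at most $c$ if, after rescaling, it multiplies every distance by a factor between $1$ and $c$. Theorem \ref{main} provides such a map into $L_1$. Parts (b) and (c) below follow from it by the min-hash construction of Broder \cite{broder} and the parity sketch of Kushilevitz, Ostrovsky and Rabani \cite{kor}.

\begin{theorem}
\label{embedding}
The following hold on the space of all distributions of finite entropy.
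\par (a) $\ud$ embeds into $L_1$ with distortion at most $85$.
\par (b) There is a random function $g$ such that, for all $P$ and $Q$,
\begin{equation*}
  \tfrac1{85}\,\ud'(P,Q)\le\mathbb{P}\big(g(P)\ne g(Q)\big)\le85\,\ud'(P,Q).
\end{equation*}
In particular, $\ud'$ embeds into $L_1$ with distortion at most $85^2$.
\par (c) For $\theta>0$ and $0<\varepsilon<1/2$, there is a random map to strings of $O(\log(1/\varepsilon))$ bits such that, for all $P$ and $Q$, the images of $P$ and $Q$ suffice to distinguish $\ud(P,Q)\le\theta$ from $\ud(P,Q)\ge86\,\theta$ with error probability at most $\varepsilon$. The implied constant is universal.
\end{theorem}
\begin{IEEEproof}
(a) Let $D=A+21B$. By \eqref{formula}, $\ud\le D\le85\,\ud$. On the disjoint union of $[0,\infty)$ and $\R\times(0,1]$, each with Lebesgue measure, define
\begin{equation*}
  \Psi_P(u)=1-F_P(u),\qquad\Psi_P(u,\ell)=\frac{21}{\ell}\,\mu_P\big((u,u+\ell]\big).
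\end{equation*}
This function is nonnegative, its integral is $H(P)+21$, and $\|\Psi_P-\Psi_Q\|_1=D(P,Q)$.

\par (b) Let $R_P$ be the region under the graph of $\Psi_P$. These regions lie in one $\sigma$-finite measure space $(\Omega,\nu)$. Let $P_0=(1)$ be the degenerate distribution, and let $E_P$ be the symmetric difference $R_P\oplus R_{P_0}$. Then $\nu(E_P\oplus E_Q)=D(P,Q)$ and $\nu(E_P)=D(P,P_0)$.

\par Take a Poisson process on $\Omega\times(0,\infty)$ with intensity $\nu\times dt$. Let $g(P)$ be its earliest point in $E_P\times(0,\infty)$, or a special symbol if there is none. If $P=Q=P_0$ there is nothing to prove. Otherwise $g(P)\ne g(Q)$ exactly when the earliest point over $E_P\cup E_Q$ lies over $E_P\oplus E_Q$. This has probability
\begin{equation*}
  \frac{\nu(E_P\oplus E_Q)}{\nu(E_P\cup E_Q)}=\frac{2D(P,Q)}{D(P,P_0)+D(Q,P_0)+D(P,Q)}.
\end{equation*}
Since $\ud(P,P_0)=H(P)$, the numerator and the denominator on the right are each between $1$ and $85$ times those in \eqref{normalized}. To obtain an embedding, attach independent fair signs to the points of the process and to the special symbol, and map $P$ to the sign of $g(P)$. The $L_1$ distance between two such random variables is $\mathbb{P}(g(P)\ne g(Q))$.

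\par (c) Take a Poisson process on $\Omega$ with intensity $\nu/(170\,\theta)$, and record the parity of the number of its points in $E_P$. The bits of $P$ and $Q$ differ with probability $\frac12(1-e^{-D(P,Q)/(85\theta)})$. This is at most $\frac12(1-e^{-1})$ in the first case and at least $\frac12(1-e^{-86/85})$ in the second. Independent repetition and Hoeffding's inequality finish the proof.
\end{IEEEproof}

\par The target $L_1$ cannot be replaced by a Hilbert space. For $x\in\{0,1\}^d$, let $P_x$ consist of $d$ blocks of total mass $1/d$ each, the $k$-th block having $2^{2k+x_k}$ equal masses. Then $A(P_x,P_y)=\|x-y\|_1(\log2)/d$, and coupling block by block shows that $\ud(P_x,P_y)$ has the same value. So the space contains a rescaled copy of every Hamming cube, and the $d$-dimensional cube requires distortion $\sqrt d$ in a Hilbert space \cite{enflo}. (Cubes are used for the same purpose in \cite{lwtw}.) Moreover, every finite subset of $L_1$ is approximated by rescaled subsets of cubes. Hence $\ud$ and $L_1$ have the same finite metric subspaces, up to scaling and constant distortion.

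\par The embedding is a consequence of the minimization over couplings, since the distance $H(X|Y)+H(Y|X)$ between jointly distributed random variables has no such embedding. This follows from the usual expander argument \cite{llr}. Let $U,U'$ be independent and uniform on $\mathbb{F}_2^d$, and let $X_M=U+MU'$ for each binary $d\times d$ matrix $M$. The distance between $X_M$ and $X_N$ is $(2\log2)\rank(M-N)$. The random walk which adds $ab^{\mathsf T}$, with $a,b$ independent and uniform, has nontrivial eigenvalues $2^{-\rank Z}\le1/2$, indexed by the matrices $Z\ne0$. Hence, for independent uniform $M,N$,
\begin{equation*}
  \E\|f(M)-f(N)\|\le2\,\E\|f(M)-f(M+ab^{\mathsf T})\|
\end{equation*}
for every $\{0,1\}$-valued $f$, and so for every $L_1$-valued $f$. As $\E\rank(M-N)\ge d-1$, the distortion is at least $(d-1)/2$.

\section{Memoryless marginals}
\label{memoryless}
In this section $P$ and $Q$ have finite alphabets, $P^n$ and $Q^n$ are the product distributions, and
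\begin{equation*}
  d_n=\ud(P^n,Q^n),\quad A_n=A(P^n,Q^n),\quad B_n=B(P^n,Q^n).
\end{equation*}
If $H(P)>H(Q)$, then $Y^n$ can be made a function of $X^n$ with exponentially small error probability \cite{yutan}, and Fano's inequality gives $d_n=n(H(P)-H(Q))+o(1)$. We therefore concentrate on the case $H(P)=H(Q)=H$. By \eqref{hmin}, we then have $H_{\min}(P^n,Q^n)=nH+d_n/2$.

\subsection{The invariants}
Let $V(P)$ be the variance and $K(P)$ the third central moment of $\mu_P$. Let $\Lambda(P)$ be the smallest coset of a closed subgroup of $\R$ which contains the support of $\mu_P$. It is a single point if $P$ is uniform. Otherwise it is a lattice $a+\lambda\mathbb{Z}$ or the whole line.

\par The spectrum of $P^n$ is the $n$-fold convolution of $\mu_P$, so two classical limit theorems apply to it \cite{esseen,petrov}. Suppose that $\sigma^2=V(P)>0$, and let $F_n(z)=F_{P^n}(nH+\sigma\sqrt n\,z)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The nonuniform Berry--Esseen inequality states that, for a constant $c_P$,
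\begin{equation}
\label{be}
  \sqrt n\,\big|F_n(z)-\Phi(z)\big|\le c_P(1+|z|)^{-3}.
\end{equation}
Esseen's expansion states that, uniformly in $z$,
\begin{multline}
\label{edgeworth}
  \sqrt n\,\big(F_n(z)-\Phi(z)\big)\\
  =\varphi(z)\Big(\frac{K(P)}{6\sigma^3}(1-z^2)+w_n(z)\Big)+o(1).
\end{multline}
Here $w_n=0$ if $\Lambda(P)=\R$. If $\Lambda(P)=a+\lambda\mathbb{Z}$, then
\begin{equation*}
  w_n(z)=\frac\lambda\sigma\Big(\frac12-\Big\{\frac{nH+\sigma\sqrt n\,z-na}{\lambda}\Big\}\Big),
\end{equation*}
where the braces denote the fractional part.

\subsection{The proof of the asymptotic formulas}
\begin{theorem}
\label{iid}
Let $P$ and $Q$ have finite alphabets.
\par (a) If $H(P)=H(Q)$ and $V(P)\ne V(Q)$, then
\begin{equation*}
  d_n=\sqrt{\frac{2n}{\pi}}\;\Big|\sqrt{V(P)}-\sqrt{V(Q)}\Big|+o(1).
\end{equation*}
\par (b) If $H(P)=H(Q)$ and $V(P)=V(Q)=V>0$, then $d_n$ is bounded. If also $\Lambda(P)=\Lambda(Q)$, then
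\begin{equation*}
  \lim_{n\to\infty}d_n=\frac{2\,|K(P)-K(Q)|}{3V\sqrt{2\pi e}}.
\end{equation*}
\par (c) $d_n\to0$ if and only if $P$ and $Q$ have the same $H$, $V$, $K$ and $\Lambda$.
\end{theorem}
\begin{IEEEproof}
In (a) and (b), write
\begin{equation*}
  G_n(x)=F_{P^n}(nH+x)-F_{Q^n}(nH+x).
\end{equation*}

\par (a) Let $\sigma_P>\sigma_Q\ge0$ be the two standard deviations. We first show that $d_n-A_n\to0$, by applying Lemma \ref{corner} to $P^n$ and $Q^n$. For $v\in I_i\cap J_j$, put $\alpha_n(v)=\log(1/|I_i|)$ and $\beta_n(v)=\log(1/|J_j|)$. These are the quantile functions of the two spectra. By the central limit theorem,
\begin{equation*}
  \frac{\alpha_n(v)-nH}{\sqrt n}\to\sigma_P\Phi^{-1}(v),\quad
  \frac{\beta_n(v)-nH}{\sqrt n}\to\sigma_Q\Phi^{-1}(v).
\end{equation*}
The functions are monotone and the limits are continuous, so the convergence is uniform on compact subsets of $(0,1)$. Fix $0<\eta<1/4$, and let $U=[\eta,\frac12-\eta]\cup[\frac12+\eta,1-\eta]$. There is a $c>0$ such that $|\alpha_n-\beta_n|\ge c\sqrt n$ on $U$ for all large $n$.

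\par Consider the sum over partial cells in Lemma \ref{corner}. If $I_i\cap J_j$ meets $U$, then
\begin{equation*}
  \min\{|I_i|,|J_j|\}\le e^{-c\sqrt n}\,(|I_i|+|J_j|),
\end{equation*}
so these cells contribute at most $4e^{-c\sqrt n}$. For every other partial cell, $I_i$ meets the complement of $U$, which consists of three intervals of total length $4\eta$. Each $I_i$ has length at most $p_{\max}^n$, where $p_{\max}=\max_ip_i<1$. So these cells contribute at most $2(4\eta+6p_{\max}^n)$. Since $\eta$ is arbitrary and $d_n\ge A_n$, we get $d_n-A_n\to0$.

\par We next evaluate $A_n$. Let $\xi_n$ and $\zeta_n$ be random variables distributed as the spectra of $P^n$ and $Q^n$, shifted by $-nH$. Then $\E|\xi_n|-\E|\zeta_n|=-\int\sgn(x)G_n(x)\,dx$. Hence
\begin{equation*}
  A_n-\E|\xi_n|+\E|\zeta_n|=2\int\sqrt n\,\big(\sgn(z)\,G_n(\sqrt n\,z)\big)^+dz.
\end{equation*}
By \eqref{be}, $G_n(\sqrt n\,z)$ differs from $\Phi(z/\sigma_P)-\Phi(z/\sigma_Q)$ by $O(n^{-1/2}(1+|z|)^{-3})$. (If $\sigma_Q=0$, read $\Phi(z/\sigma_Q)$ as the unit step.) For $z\ne0$, the sign of $\Phi(z/\sigma_P)-\Phi(z/\sigma_Q)$ is opposite to that of $z$. So the integrand is $O((1+|z|)^{-3})$, and for each $z\ne0$ it vanishes for large $n$. The integral therefore tends to $0$.

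\par Finally,
\begin{equation*}
  \E|\xi_n|-\sigma_P\sqrt{\frac{2n}{\pi}}=-\sigma_P\!\int\sgn(z)\sqrt n\,\big(F_n(z)-\Phi(z)\big)dz.
\end{equation*}
By \eqref{be} and dominated convergence, we may substitute \eqref{edgeworth} here with an error of $o(1)$. The term containing $K(P)$ gives an odd integrand and contributes nothing. The functions $w_n$ are uniformly bounded and periodic, with mean zero and period tending to zero, so their contribution is $o(1)$. Thus $\E|\xi_n|=\sigma_P\sqrt{2n/\pi}+o(1)$. The corresponding relation holds for $\zeta_n$, trivially so if $\sigma_Q=0$. This proves (a).

\par (b) Let $\sigma=\sqrt V$ and $f_n(z)=\sqrt n\,G_n(\sigma\sqrt n\,z)$. Then $A_n=\sigma\|f_n\|_1$, which is bounded by \eqref{be}. As $B_n\le2$, Theorem \ref{main} shows that $d_n$ is bounded.

\par If $\Lambda(P)=\Lambda(Q)$, then the terms $w_n$ in the expansions for $P$ and $Q$ coincide. By \eqref{be}, \eqref{edgeworth} and dominated convergence, $f_n$ converges in $L_1$ to
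\begin{equation*}
  f(z)=\frac{K(P)-K(Q)}{6\sigma^3}\,(1-z^2)\,\varphi(z).
\end{equation*}
Since $\int|1-z^2|\varphi(z)\,dz=4/\sqrt{2\pi e}$, the sequence $A_n$ converges to the value stated in (b). The function $\omega$ of \eqref{omega} for the pair $(P^n,Q^n)$ is
\begin{equation*}
  \omega_n(\ell)=\sigma\,\Big\|f_n\Big(\cdot+\frac{\ell}{\sigma\sqrt n}\Big)-f_n\Big\|_1.
\end{equation*}
It tends to $0$ for every $\ell$, because $f_n\to f$ and translation is continuous in $L_1$. As $\omega_n(\ell)/\ell\le2$, dominated convergence gives $B_n\to0$. By Theorem \ref{main}, $d_n-A_n\to0$.

\par (c) Suppose that the four invariants agree. If $V>0$, then $d_n\to0$ by (b). If $V=0$, then $P$ and $Q$ are uniform on the same number of points, and $d_n=0$.

\par Conversely, let $d_n\to0$. The entropies agree because $d_n\ge n|H(P)-H(Q)|$, and the variances agree by (a). If they are zero, then $\mu_P=\mu_Q$ and we are done. Otherwise, let $\chi_P$ and $\chi_Q$ be the characteristic functions of $\mu_P$ and $\mu_Q$. For every real $y$,
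\begin{equation*}
  \big|\chi_P(y)^n-\chi_Q(y)^n\big|\le|y|\,A_n\le|y|\,d_n\to0.
\end{equation*}
If $\Lambda(P)=a+\lambda\mathbb{Z}$, take $y=2\pi/\lambda$, so that $\chi_P(y)=e^{\mathrm{i}ya}$. Then $(\chi_Q(y)e^{-\mathrm{i}ya})^n\to1$, which forces $\chi_Q(y)=e^{\mathrm{i}ya}$. This means that $\mu_Q$ is supported on $a+\lambda\mathbb{Z}$. So $\Lambda(Q)\subseteq\Lambda(P)$, and this is also true if $\Lambda(P)=\R$. By symmetry $\Lambda(P)=\Lambda(Q)$, and then $K(P)=K(Q)$ by (b).
\end{IEEEproof}

\par The condition in (c) does not force $P$ and $Q$ to have the same masses. Consider the vectors $p_1>\dots>p_5>0$ and the four functions $\sum_ip_i\log^k(1/p_i)$, $k=0,1,2,3$. The $i$-th partial derivative of the $k$-th function is a monic polynomial of degree $k$ in $\log(1/p_i)$, so the four gradients are linearly independent. Hence the nonempty level sets of $(H,V,K)$ among these distributions are curves, and the values of $(H,V,K)$ fill an open subset of $\R^3$. The distributions with $\Lambda(P)\ne\R$ lie on countably many smooth curves, whose images in $\R^3$ have measure zero. Almost every level set is therefore a continuum of different sources, any two of which can be coupled so that $H(X^n|Y^n)+H(Y^n|X^n)\to0$.

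\par When $H$ and $V$ agree but $\Lambda(P)\ne\Lambda(Q)$, Theorem \ref{iid} says only that $d_n$ is bounded and does not tend to zero. We have not determined its limit points. Nor have we optimized the constants in Theorem \ref{main}, and it would be interesting to know the least distortion with which $\ud$ embeds into $L_1$.

\begin{thebibliography}{99}
\bibitem{kss12} M. Kova\v{c}evi\'c, I. Stanojevi\'c, and V. \v{S}enk, ``On the hardness of entropy minimization and related problems,'' in \emph{Proc. IEEE Information Theory Workshop}, 2012.
\bibitem{kss15} M. Kova\v{c}evi\'c, I. Stanojevi\'c, and V. \v{S}enk, ``On the entropy of couplings,'' \emph{Inform. Comput.}, vol. 242, pp. 369--382, 2015.
\bibitem{vid} M. Vidyasagar, ``A metric between probability distributions on finite sets of different cardinalities and applications to order reduction,'' \emph{IEEE Trans. Automat. Control}, vol. 57, no. 10, 2012.
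\bibitem{kocaoglu} M. Kocaoglu, A. G. Dimakis, S. Vishwanath, and B. Hassibi, ``Entropic causal inference,'' in \emph{Proc. AAAI}, 2017.
\bibitem{cgv} F. Cicalese, L. Gargano, and U. Vaccaro, ``Minimum-entropy couplings and their applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 6, pp. 3436--3451, 2019.
\bibitem{li} C. T. Li, ``Efficient approximate minimum entropy coupling of multiple probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 8, pp. 5259--5268, 2021.
\bibitem{ckqgk} S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, ``Minimum-entropy coupling approximation guarantees beyond the majorization barrier,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{compton} S. Compton, ``Efficient $\varepsilon$-approximate minimum-entropy couplings,'' arXiv:2509.19598, 2025.
\bibitem{wang} H. Wang, ``The approximation complexity of minimum-entropy and concave-cost couplings,'' arXiv:2612.12535, 2026.
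\bibitem{shkel} Y. Y. Shkel and A. K. Yadav, ``Information spectrum converse for minimum entropy couplings and functional representations,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{tabri} R. V. Tabri, ``Shannon and relative entropy as optimal transport distances: A partial matching perspective,'' arXiv:2612.13056, 2026.
\bibitem{lwtw} J. Liu, W. Wang, Q. Tian, and W. Wang, ``An EPTAS for comparing clusterings with prescribed cluster sizes,'' arXiv:2612.17939, 2026.
\bibitem{yutan} L. Yu and V. Y. F. Tan, ``Asymptotic coupling and its applications in information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 3, 2019.
\bibitem{kh} W. Kumagai and M. Hayashi, ``Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 3, 2017.
\bibitem{vv} G. Valiant and P. Valiant, ``Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{Proc. ACM STOC}, 2011.
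\bibitem{villani} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{lad} F. Lad, G. Sanfilippo, and G. Agr\`o, ``Extropy: Complementary dual of entropy,'' \emph{Statist. Sci.}, vol. 30, no. 1, 2015.
\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003, ch. 18.
\bibitem{charikar} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{Proc. ACM STOC}, 2002.
\bibitem{it} P. Indyk and N. Thaper, ``Fast image retrieval via embeddings,'' in \emph{Proc. Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem{fg} D. Freeman and C. Gartland, ``Lipschitz functions on quasiconformal trees,'' \emph{Fund. Math.}, vol. 262, 2023.
\bibitem{broder} A. Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997.
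\bibitem{kor} E. Kushilevitz, R. Ostrovsky, and Y. Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' \emph{SIAM J. Comput.}, vol. 30, no. 2, 2000.
\bibitem{enflo} P. Enflo, ``On the nonexistence of uniform homeomorphisms between $L_p$-spaces,'' \emph{Ark. Mat.}, vol. 8, 1969.
\bibitem{llr} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol. 15, no. 2, 1995.
\bibitem{esseen} C.-G. Esseen, ``Fourier analysis of distribution functions,'' \emph{Acta Math.}, vol. 77, pp. 1--125, 1945.
\bibitem{petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975, chs. V and VI.
\end{thebibliography}
\end{document}
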